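\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\osc}{\mathrm{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf Markov Decomposition for Mixture Targets:\\ A Direct Proof and a Sharper Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Qin (2026) derives a weak Poincar\'e inequality for a Markov chain with a mixture target from inequalities for the component chains and for either of two chains on the mixture index.
We give one short proof of both versions.
Its main step is the expansion of a single non-negative quadratic form, and it needs neither auxiliary kernels nor spectral theory.
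In the version where the index chain includes a move of the sampler, the proof also improves the constant, and a two-state example shows that the new leading coefficient is optimal.
\end{abstract}

\section{Introduction} \label{sec:intro}

A sampler for a mixture distribution should converge quickly if it explores each component well and if the components are well connected.
The main theorem of \citet[Theorem~11]{qin2026} makes this precise even when neither level has a spectral gap, and it underlies that paper's mixing-time bounds for multimodal and heavy-tailed targets.
We show that the theorem follows from a short calculation with conditional expectations.

We first fix the setting, keeping the notation of \citet{qin2026}.
Let $(X,Z)$ be a random element of a product $\X\times\Z$ of Polish spaces, with marginal laws $f_X$, $f_Z$ and conditional laws $f_{X\mid Z}$, $f_{Z\mid X}$.
The target is the mixture
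\begin{equation} \label{eq:mixture}
f_X(\cdot)=\int_{\Z} f_{X\mid Z}(\cdot\mid z)\,f_Z(\df z),
\end{equation}
and the sampler is a Markov kernel $K$ that is reversible with respect to $f_X$.
Local movement is modeled by kernels $K_z$, each reversible with respect to its component $f_{X\mid Z}(\cdot\mid z)$.
Global movement is modeled by the $f_Z$-reversible kernels
\begin{equation} \label{eq:Kbar}
\bar K_t(z,\df z')=\int_{\X^2} f_{X\mid Z}(\df x\mid z)\,K^t(x,\df x')\,f_{Z\mid X}(\df z'\mid x'),
\qquad t\in\{0,1\},
\end{equation}
where $K^0$ is the identity.
The theorem turns Poincar\'e inequalities for the $K_z$ and for $\bar K_t$ into one for $K$.

\subsection{A glimpse of the proof}

The original proof \citep[Appendix~C.3]{qin2026} introduces three more kernels, $\bar K_2$ on $\Z$ and $\bar K_0^*$, $\bar K_2^*$ on $\X$, and passes Poincar\'e inequalities along the routes
\[
\bar K_0\longrightarrow \bar K_0^*\longrightarrow K
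\qquad\text{and}\qquad
\bar K_1\longrightarrow \bar K_2\longrightarrow \bar K_2^*\longrightarrow K.
\]
On the second route, the first step uses the spectral theorem.
The next uses a lemma that transfers inequalities from an operator $A^\dagger A$ to $AA^\dagger$.
The last uses a cubic polynomial inequality and the spectral theorem again.

We work with $\bar K_t$ directly.
Given a centered function $g$ on $\X$, let $h(Z)=\E[K^tg(X)\mid Z]$ and $u(X)=\E[h(Z)\mid X]$.
The Dirichlet form of $\bar K_t$ at $h$ is then exactly
\begin{equation} \label{eq:key}
\mathcal E_{\bar K_t}(h)=\langle g,K^tg\rangle-\|h\|^2-\langle g-u,K^t(g-u)\rangle.
\end{equation}
When $K^t$ is positive semi-definite, dropping the last term gives an upper bound.
That bound is the average within-component variance of $K^tg$ plus at most $\mathcal E_K(g)$, so the local inequalities control it.

\subsection{Related work}

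Decomposition bounds for spectral gaps go back to \citet{caracciolo1992} and \citet{madras2002}.
Splitting a variance into within- and between-component parts is a standard way to prove them; see \citet{jerrum2004} for partitions and \citet{ge2018} for mixtures.
Versions for weak Poincar\'e inequalities appear in \citet[Lemma~4.11]{huang2025} and \citet[Section~6.2]{qin2025}.
\citet[Theorem~3.1 and Corollary~3.2]{davies2026} allow weak inequalities both for the components and for the Gibbs chain on the index, which gives a counterpart of the case $t=0$.
For $t=1$, \citet[Proposition~2.4]{chen2026} treat spectral gaps of proximal samplers.
The only earlier proof of the general $t=1$ statement that we know of is that of \citet{qin2026}.

Two ingredients below are borrowed.
The test function $h$, and the use of the local inequalities on $K^tg$, are already present in the proof of \citet{qin2026}.
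For $t=0$, the square $\|g-u\|^2$ in \eqref{eq:key} is of the kind that \citet[Lemma~3.5]{gao2026} expand to compare $A^\dagger A$ with $AA^\dagger$, and Qin's transfer lemma is adapted from theirs.
We therefore claim no new idea for $t=0$.
Our contribution is to weight the square by $K^t$.
This produces the Dirichlet form of $\bar K_1$ itself, so that all intermediate comparisons disappear and the two cases share one proof.

\subsection{Article Organization}

Section~\ref{sec:Poincare} contains the definitions.
Section~\ref{sec:decomposition} states and proves the theorem.
Section~\ref{sec:gap}, which that proof does not use, examines the constant when the global kernel has a spectral gap; its results are proved in Appendix~\ref{app:proof}.

\section{Preliminaries: Poincar\'e Inequalities} \label{sec:Poincare}

For a probability measure $\varpi$, let $L_0^2(\varpi)$ consist of the real square-integrable functions with mean zero.
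We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\varpi)$ inner product and norm, where $\varpi=f_X$ for functions on $\X$ and $\varpi=f_Z$ for functions on $\Z$.

A $\varpi$-reversible Markov kernel $T$ acts as a self-adjoint contraction on $L^2(\varpi)$ and preserves means.
Its Dirichlet form is $\mathcal E_T(g)=\|g\|^2-\langle g,Tg\rangle$, which is non-negative and unchanged when a constant is added to $g$.
We call $T$ positive semi-definite if $\langle g,Tg\rangle\geq0$ on $L_0^2(\varpi)$.
For $s,b\geq0$, the $(s,b)$-Poincar\'e inequality for $T$ reads
\[
\|g\|^2\leq s\,\mathcal E_T(g)+b\,\|g\|_{\osc}^2,\qquad g\in L_0^2(\varpi),
\]
where $\|g\|_{\osc}=\operatorname{ess\,sup}g-\operatorname{ess\,inf}g$ under $\varpi$, and $0\cdot\infty=0$.
The case $b=0$ is written $\Gap(T)\geq1/s$.
See \citet{andrieu2023} for the convergence bounds that such inequalities imply.

\begin{remark} \label{rem:osc}
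Suppose that $g$ lies in a closed interval $f_X$-almost everywhere.
Then so does $Kg$, because $K$ preserves $f_X$.
By \eqref{eq:mixture}, for $f_Z$-almost every $z$, the function $g$ lies in that interval $f_{X\mid Z}(\cdot\mid z)$-almost everywhere, and so the interval contains $\E[g(X)\mid Z=z]$.
Hence oscillation does not increase when one applies $K$, passes to almost any component, or takes a conditional mean given $Z$.
\end{remark}

\section{Markov Decomposition} \label{sec:decomposition}

Assume that $K_z(x,\mathsf A)$ is jointly measurable in $(z,x)$ for each Borel set $\mathsf A$.
As in \citet{ge2018} and \citet{qin2026}, the local kernels are tied to $K$ by the following hypothesis.
\begin{itemize}
\item[(A)] Every $g\in L^2(f_X)$ satisfies $\displaystyle\int_{\Z}\mathcal E_{K_z}(g)\,f_Z(\df z)\leq\mathcal E_K(g)$.
\end{itemize}

\begin{theorem} \label{thm:main}
Let Condition~(A) hold, let $s\geq0$, and let $z\mapsto b_z\geq0$ be measurable with $\bar b=\int_{\Z}b_z\,f_Z(\df z)<\infty$.
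Suppose that $K_z$ satisfies an $(s,b_z)$-Poincar\'e inequality for $f_Z$-almost every $z$.
Given $s',b'\geq0$, put $b''=b'+(s'+1)\bar b$.
\begin{enumerate}
\item[(i)] An $(s',b')$-Poincar\'e inequality for $\bar K_0$ implies an $(s'',b'')$-Poincar\'e inequality for $K$ with $s''=(s'+1)s$.
\item[(ii)] When $K$ is positive semi-definite, an $(s',b')$-Poincar\'e inequality for $\bar K_1$ implies an $(s'',b'')$-Poincar\'e inequality for $K$ with $s''=(s'+1)(s+1)+1$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem~11 of \citet{qin2026}.
Part~(i) and the value of $b''$ are the same as there.
In Part~(ii), that theorem has $s''=(s'+1)(s+2)$, which exceeds the value above by $s'$.
Finiteness of $\bar b$ is no restriction: a variance is at most a quarter of the squared oscillation, so $b_z$ can always be replaced by $\min\{b_z,1/4\}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
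Take $t=0$ for (i) and $t=1$ for (ii), so that $K^t$ is positive semi-definite in both cases.
Fix $g\in L_0^2(f_X)$ and set
\[
c_j=\langle g,K^jg\rangle,\qquad
h(z)=\E[K^tg(X)\mid Z=z],\qquad
u(x)=\E[h(Z)\mid X=x].
\]
Then $h\in L_0^2(f_Z)$ and $u\in L_0^2(f_X)$.
By Remark~\ref{rem:osc}, $\|g\|_{\osc}$ bounds the oscillation of $h$, and that of $K^tg$ under almost every component.
We must show that $c_0\leq s''(c_0-c_1)+b''\|g\|_{\osc}^2$.

\emph{Local level.}
Apply the inequality for $K_z$ to $K^tg-h(z)$, integrate over $z$, and use (A).
Since $\|K^tg\|^2=c_{2t}$ and $\mathcal E_K(K^tg)=c_{2t}-c_{2t+1}$, this gives
\begin{equation} \label{ine:local}
c_{2t}-\|h\|^2=\E\big[\mathrm{Var}(K^tg(X)\mid Z)\big]
\leq s\,(c_{2t}-c_{2t+1})+\bar b\,\|g\|_{\osc}^2.
\end{equation}

\emph{Global level.}
By \eqref{eq:Kbar}, $\bar K_th(Z)=\E[K^tu(X)\mid Z]$.
The tower property therefore gives
\[
\langle u,K^tg\rangle=\E[h(Z)\,K^tg(X)]=\|h\|^2,\qquad
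\langle u,K^tu\rangle=\E[h(Z)\,K^tu(X)]=\langle h,\bar K_th\rangle,
\]
and hence
\[
0\leq\langle g-u,K^t(g-u)\rangle
=c_t-2\|h\|^2+\langle h,\bar K_th\rangle
=c_t-\|h\|^2-\mathcal E_{\bar K_t}(h).
\]
The inequality for $\bar K_t$ now yields $\|h\|^2\leq s'(c_t-\|h\|^2)+b'\|g\|_{\osc}^2$, that is,
\begin{equation} \label{ine:global}
c_t\leq(s'+1)(c_t-\|h\|^2)+b'\|g\|_{\osc}^2.
\end{equation}

\emph{Conclusion.}
For $t=0$, substituting \eqref{ine:local} into \eqref{ine:global} proves (i).
For $t=1$, it gives
\begin{equation} \label{ine:combined}
c_1\leq(s'+1)\big[(c_1-c_2)+s\,(c_2-c_3)\big]+b''\|g\|_{\osc}^2.
\end{equation}
Here $c_2-c_3\leq c_1-c_2\leq c_0-c_1$, because
\[
c_j-2c_{j+1}+c_{j+2}=\langle g-Kg,K^j(g-Kg)\rangle\geq0,\qquad j\in\{0,1\}.
\]
So the bracket in \eqref{ine:combined} is at most $(s+1)(c_0-c_1)$.
Adding $c_0-c_1$ to both sides proves (ii).
\end{proof}

\section{Spectral Gaps and Sharpness} \label{sec:gap}

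If the global kernel has a spectral gap, the factor $s'+1$ can be lowered to $s'$.
The only change in the argument is a rescaling of $g$ inside the square; see Appendix~\ref{app:gap}.

\begin{proposition} \label{pro:gap}
In Theorem~\ref{thm:main}, suppose that $b'=0$ and $s'\geq1$.
Then one may take $b''=s'\bar b$, with $s''=s's$ in (i) and $s''=s'(s+1)+1$ in (ii).
\end{proposition}

Since $s'(s+1)+1\leq s'(s+2)$, the choice $b_z\in\{0,1/4\}$ recovers Proposition~13 of \citet{qin2026}.
The next result, proved in Appendix~\ref{app:sharp}, gives a nearly matching lower bound.

\begin{proposition} \label{pro:sharp}
For all $s,s'\geq1$, there is a two-state example that meets the hypotheses of Theorem~\ref{thm:main}(ii) with $b_z=b'=0$ and has
\[
1/\Gap(K)\geq s'(s+1)-1.
\]
\end{proposition}

Thus, for $s\geq1$, the value of $s''$ in Proposition~\ref{pro:gap}(ii) is within $2$ of the best possible.
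Letting $s'\to\infty$ also shows that the coefficient $s+1$ of $s'$ in Theorem~\ref{thm:main}(ii) cannot be reduced.

\appendix

\section{Proofs} \label{app:proof}

\subsection{Proof of Proposition~\ref{pro:gap}} \label{app:gap}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, and let $\lambda>1-1/s'\geq0$.
The spectral gap gives $\langle h,\bar K_th\rangle\leq\lambda\|h\|^2$, so
\[
0\leq\langle\lambda g-u,K^t(\lambda g-u)\rangle
=\lambda^2c_t-2\lambda\|h\|^2+\langle h,\bar K_th\rangle
\leq\lambda\,(\lambda c_t-\|h\|^2).
\]
Dividing by $\lambda$ and letting $\lambda\downarrow1-1/s'$, we get $c_t\leq s'(c_t-\|h\|^2)$.
Use this in place of \eqref{ine:global} and conclude as before.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:sharp}} \label{app:sharp}

\begin{proof}
By the intermediate value theorem, some $m\in(0,1]$ satisfies $m(s+1-m)=s/s'$.
Put $\rho=\sqrt{1-m}$, take $\X=\Z=\{-1,1\}$, and let $\Pr(X=x,Z=z)=(1+\rho xz)/4$.
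With $\delta_x$ denoting the point mass at $x$, define
\[
K_z(x,\cdot)=\Big(1-\frac1s\Big)\delta_x+\frac1s\,f_{X\mid Z}(\cdot\mid z),\qquad
K(x,\cdot)=\sum_{z}f_{Z\mid X}(z\mid x)\,K_z(x,\cdot).
\]
Each $K_z$ is reversible for its component and has spectral gap $1/s$.
Moreover,
\[
f_X(x)\,K(x,x')=\sum_z f_Z(z)\,f_{X\mid Z}(x\mid z)\,K_z(x,x'),
\]
so $K$ is $f_X$-reversible and (A) holds with equality.

Both marginals are uniform, so the function $e(x)=x$ spans $L_0^2(f_X)$ and $L_0^2(f_Z)$.
From $\E[X\mid Z]=\rho Z$ and $\E[Z\mid X]=\rho X$ we obtain
\[
Ke=(1-m/s)\,e,\qquad \bar K_1e=(1-m)(1-m/s)\,e.
\]
Hence $K$ is positive semi-definite, and $\Gap(\bar K_1)=m(s+1-m)/s=1/s'$.
Finally,
\[
1/\Gap(K)=s/m=s'(s+1)-s'm,
\]
and $s'm=s/(s+1-m)\leq1$.
\end{proof}

\end{document}
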